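# Local Minimax Rates for Additive Decision Boundaries Under Varying Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Liu, Shang and Cheng (2022) let the Tsybakov noise exponent vary along a decision boundary, and bound the excess risk in each region through the exponents in that region. We ask for the best possible risk in a given region when the boundary is additive, and determine its polynomial order for every continuous exponent profile, smoothness and dimension. The answer is the value of a bottleneck problem over chains of points that share coordinates. It can be decided at a place that shares no coordinate with the region. One estimator attains all these rates at once without knowing the profile. The lower bound hides a fixed shift of the boundary under random bumps running in several coordinate directions. The same construction shows that the slope of a partially linear boundary is as hard to estimate as its nonparametric part, up to a factor $n^{o(1)}$. In particular, the cube-root rate of maximum score estimation is lost.

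## 1 Introduction

The difficulty of recovering a decision boundary depends on its complexity and on how sharply the two classes separate near it. The classical theory measures separation by a single noise exponent (Mammen and Tsybakov, 1999). Hu et al. (2022) replace this number by a function $K(x)$ of the position on the boundary. They fit a deep neural network (DNN) in each cell of a grid, bound the excess risk cell by cell, and add the bounds. They also treat compositional boundaries, with additive boundaries as the explicit example.

These two features interact. An additive function of two variables satisfies

$$f(u,v)=f(u,v')-f(u',v')+f(u',v). \tag{1}$$

Its value at a badly separated point can therefore be computed from three well separated points, or from a longer chain. This raises a question: *how far does good separation travel along an additive boundary, and what is the resulting optimal risk in a given region?*

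One might expect the intermediate coordinates $u',v'$ to cost nothing, since the unknown components at those coordinates cancel in (1). We show that each of them costs as much as estimating the component there. Our contributions are the following.

- For every continuous profile $K$, we find the minimax exponent of the excess risk over any box, and of the error in any finite linear combination of boundary values. A single estimator attains these exponents without knowing $K$. Classifiers fitted cell by cell can miss them by a power of $n$.

- We show that a rough component of the boundary blocks the estimation of even one-dimensional features. For a partially linear boundary, both the slope and the volume of the Bayes set suffer the full curse of dimensionality.

To our knowledge, these are the first matching local bounds for a structured boundary with varying separation. All rates are determined up to factors $n^{o(1)}$.

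## 2 Preliminary

Write $[N]=\{1,\dots,N\}$, and write $|S|$ for the volume or the cardinality of $S$. We use $\lesssim$ for inequality up to a constant and $\preceq$ for inequality up to a deterministic factor $n^{o(1)}$. These factors may depend on the fixed parameters, on $K$ and on the target, but not on the distribution within the model. All statements concern large $n$. A box is a product of closed intervals of positive length.

### 2.1 Binary classification

Let $D\ge2$ and $\Omega=[0,1]^D$. A feature vector is a pair $(x,t)\in\Omega\times[0,1]$. The label $y$ is uniform on $\{-1,1\}$. The features have density $p$ given $y=1$ and density $q$ given $y=-1$. We observe $n$ independent labelled points, and say that a point lies *over* $Q\subset\Omega$ if $x\in Q$.

A classifier is the set $G$ on which it predicts $1$. If $G^*$ is the Bayes set, the local excess risk over $Q$ is

$$\mathcal E_Q(G)=\frac12\int_{(G\triangle G^*)\cap(Q\times[0,1])}|p-q|.$$

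### 2.2 Additive boundary assumption

Put $G_f=\{(x,t):t\le f(x)\}$. Let $\mathcal H(k,\beta,R)$ be the Hölder ball of smoothness $\beta>0$ and radius $R>0$ on $[0,1]^k$. It has $\epsilon$-nets in the supremum norm of log-cardinality $O(\epsilon^{-k/\beta})$ (Kolmogorov and Tikhomirov, 1959). We assume $G^*=G_{f^*}$, with $f^*$ in

$$\mathcal F_{\rm add}=\Big\{f(x)=\tfrac12+\sum_{i=1}^Dg_i(x_i):\ g_i\in\mathcal H(1,\beta,R),\ \tfrac14\le f\le\tfrac34\Big\}.$$

### 2.3 Separation assumption

Fix a continuous profile $K:\Omega\to(0,\infty)$ and a constant $C>1$. Write

$$\gamma=1/K,\qquad \sigma_x(v)=\operatorname{sign}(v)|v|^{\gamma(x)},\qquad \kappa^-=\min K,\qquad \kappa^+=\max K.$$

**(M)** We have $p+q\le2C$, and for all $t\ne f^*(x)$,

$$\frac1C\le\frac{p(x,t)-q(x,t)}{\sigma_x(f^*(x)-t)}\le C.$$

Up to the value of $C$, this is condition (M1) of Hu et al. on both sides of the boundary, with $|p-q|$ also bounded below away from the boundary. Continuity of $K$ replaces their Hölder condition (M2). Let $\mathcal P_K$ be the set of distributions satisfying (M) with $f^*\in\mathcal F_{\rm add}$.

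### 2.4 Existing rates

For additive boundaries, Hu et al. state the global upper bound $n^{-\varrho(\kappa^-)}$ up to logarithms, where

$$\varrho(\kappa)=\frac{(\kappa+1)\beta}{(\kappa+2)\beta+\kappa}. \tag{2}$$

Their local bounds involve only the values of $K$ in the cell considered. Under two-sided conditions with a single exponent, Tsybakov and van de Geer (2005) obtain adaptive rates, and Meyer (2022) obtains nearly optimal DNN rates that cover compositional boundaries. Hall, Nussbaum and Stern (1997) allow varying sharpness when estimating a planar support curve.

Chains such as (1) are classical in approximation by sums of univariate functions (Diliberto and Straus, 1951). They also govern two-way fixed effects regression (Jochmans and Weidner, 2019). The closest statistical analogue of our question is due to Chen, Xi and Yu (2024). They show that the minimax squared error for an entry of a partially observed additive matrix is governed by an effective resistance. In that linear model, intermediate effects cancel exactly.

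## 3 Main results – optimal local rate of convergence

### 3.1 The cost of a chain

Define the continuous functions

$$a(x)=1+2\gamma(x),\qquad a_i(u)=\frac1\beta+\min_{x:\,x_i=u}a(x),\qquad w(x)=\max\{a(x),a_1(x_1),\dots,a_D(x_D)\}.$$

They are sample size exponents for reaching accuracy $\epsilon$. If the shape of the boundary near $x$ is known, finding its level takes about $\epsilon^{-a(x)}$ observations. Finding the shape of $g_i$ near $u$ takes about $\epsilon^{-a_i(u)}$, using the best point of the slice $\{x_i=u\}$. The cost $w(x)$ covers the level and all the shapes.

Call $\phi(x)=\sum_i\phi_i(x_i)$ *additive*, with no regularity required. A *target* is a nonzero linear form $\ell$ on additive functions that has a finite *representation*

$$\ell(\phi)=\sum_kc_k\phi(z^k)\quad\text{for all additive }\phi,\qquad z^k\in\Omega.$$

Examples are the value $f^*(x)$ and the contrast $g_i(u)-g_i(u')$. Set

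$$\Lambda(\ell)=\inf_{\text{representations of }\ell}\ \max_k w(z^k). \tag{3}$$

Write $\Lambda(x)$ when $\ell$ is evaluation at $x$. For a box $Q\subset\Omega$, set

$$r(Q)=\min_{x\in Q}\frac{1+\gamma(x)}{\Lambda(x)}. \tag{4}$$

When $D=2$, regard each point $(u,v)$ as an edge of weight $w(u,v)$ between row $u$ and column $v$. Then $\Lambda(u,v)$ is the infimum, over paths from row $u$ to column $v$, of the largest weight on the path. Indeed, a path gives an alternating representation like (1). If a set of edges contains no such path, let $\mathcal U$ and $\mathcal V$ be the rows and columns it connects to row $u$. The additive function $\mathbb 1_{\mathcal U}(x_1)-\mathbb 1_{\mathcal V}(x_2)$ vanishes on those edges and equals $1$ at $(u,v)$.

**Lemma 1.**

1. $\max_i a_i(x_i)\le\Lambda(x)\le w(x)\le a(x)+1/\beta$.
2. $\Lambda(x)\le\max_{i,u}a_i(u)$.
3. $\Lambda$ is continuous on $\Omega$. For each $\delta>0$ there is $C_\delta$ such that evaluation at any $x$ has a representation with $\sum_k|c_k|\le C_\delta$ and $\max_kw(z^k)\le\Lambda(x)+\delta$.
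4. If $\lambda<\Lambda(\ell)$, there is an additive $\phi$ with $C^\infty$ components such that $|\phi|\le1$, $\ell(\phi)>0$, and $\phi=0$ on $\{w\le\lambda\}$.

Our main lower bound holds for each fixed profile and each $C>1$.

**Theorem 2.** For every target $\ell$ and every box $Q$,

$$\inf_{\hat\ell}\sup_{\mathcal P_K}\mathbb E|\hat\ell-\ell(f^*)|\ge n^{-1/\Lambda(\ell)-o(1)},\qquad
\inf_{\hat G}\sup_{\mathcal P_K}\mathbb E\,\mathcal E_Q(\hat G)\ge n^{-r(Q)-o(1)}.$$

The infima range over all procedures, including those that know $K$.

The usual perturbations, a single bump or a smooth shift, account for the slices through the target and for the costs $a(z^k)$. The difficult part is to show that the *intermediate* slices of a chain must also be paid for.

### 3.2 Construction of the estimator

Let $M=\lceil\log n\rceil$. Partition each axis into $M$ equal intervals, and hence $\Omega$ into cells $B=I_1\times\dots\times I_D$. To *fit* a finite class over $S\subset\Omega$ means to choose a member $f$ for which $G_f$ misclassifies the fewest observations over $S$. Each of Steps 1–4 uses its own quarter of the sample.

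**Step 1: separation.** Cut $B\times[0,1]$ into $M'=\lceil M^{(\beta\wedge1)/2}\rceil$ horizontal layers of equal height. For each layer, compute $2M^DM'$ times the sample mean of $y\mathbb 1\{(x,t)\in\text{layer}\}$. Let $m_B$ be the fourth smallest absolute value of these numbers. Let $\hat\gamma_B$ be $\log(1/m_B)/\log M'$, truncated to $[0,M]$.

Substituting $\hat\gamma_B$ for $\gamma$ on each cell defines $\hat a(B)$, $\hat a_i(I)$ and $\hat w(B)$. Put $\epsilon_B=n^{-1/(\hat a(B)+1/\beta)}$.

**Step 2: pilots.** Over each $B$, fit a smallest $\epsilon_B$-net of $\mathcal F_{\rm add}$ consisting of members of that class. Write the result as $\frac12+\sum_j\tilde g_{j,B}(x_j)$, with $\tilde g_{j,B}\in\mathcal H(1,\beta,R)$.

**Step 3: shapes.** For each $i$ and each grid interval $I$, take a cell $B$ that minimizes $\hat a(B)$ subject to $I_i=I$. Cut $I$ into $\lceil\epsilon_B^{-1/\beta}\rceil$ equal pieces $I'$. Over $\{x\in B:x_i\in I'\}$, fit the class

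$$\tfrac12+\sum_{j\ne i}\tilde g_{j,B}(x_j)+P(x_i).$$

Here $P$ is a polynomial of degree less than $\beta$, expanded at the left end of $I'$. Its coefficients lie in $n^{-1}\mathbb Z\cap[-A,A]$, where $A=2DR+1$. Let $\hat g_i$ equal the fitted polynomial on $I'$.

**Step 4: levels.** Over each $B$, fit $\frac12+\sum_i\hat g_i(x_i)+c$, with $c\in n^{-1}\mathbb Z$ and $|c|\le D(R+\lceil\beta\rceil A)+1$. Call the fitted constant $\hat c_B$.

**Step 5: reconciliation.** Choose functions $v_1,\dots,v_D$, constant on each grid interval, that minimize

$$\max_B\ n^{1/\hat w(B)}\Big|\sum_iv_i(I_i)-\hat c_B\Big|. \tag{5}$$

This is a linear program. The output is $\hat f(x)=\frac12+\sum_i(\hat g_i+v_i)(x_i)$.

### 3.3 Localized convergence analysis

The estimator depends only on $D,\beta,R$ and the data. It does not search for chains. Its error is additive, so every chain is available in the analysis.

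**Theorem 3.** Uniformly over $\mathcal P_K$, with probability at least $1-e^{-(\log n)^2/2}$,

$$|\hat f(x)-f^*(x)|\preceq n^{-1/\Lambda(x)}\quad\text{for all }x\in\Omega.$$

For every box $Q$ and every target $\ell$,

$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E_Q(G_{\hat f})\preceq n^{-r(Q)},\qquad
\sup_{\mathcal P_K}\mathbb E|\hat\ell-\ell(f^*)|\preceq n^{-1/\Lambda(\ell)},$$

where $\hat\ell$ is $\ell(\hat f)$ truncated to a fixed bounded interval containing $\ell(\mathcal F_{\rm add})$.

Theorems 2 and 3 show that the local minimax risk is $n^{-r(Q)+o(1)}$. Attaining it generally requires sharing information between cells.

**Proposition 4.** Partition $\Omega$ into equal cubes whose side tends to zero and is $n^{-o(1)}$. Suppose the restriction of $\hat G$ to each cell uses only the observations over that cell. Then, for every box $Q$,

$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E_Q(\hat G)\ge n^{-\min_{x\in Q}\varrho(K(x))-o(1)}.$$

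### 3.4 Global convergence analysis

For $Q=\Omega$ the formula simplifies.

**Corollary 5.** Let $\kappa_\star=\min_{i,u}\max_{x:\,x_i=u}K(x)$. Then $r(\Omega)=\varrho(\kappa_\star)$ if $\beta\ge1$, and $r(\Omega)=\varrho(\kappa^+)$ if $\beta<1$.

For $\beta>1$, this improves on $\varrho(\kappa^-)$ whenever $\kappa_\star>\kappa^-$. For example, if $K=\kappa^+$ on the diagonal of $\Omega$, the exponent is the same as if $K=\kappa^+$ everywhere.

For $\beta<1$, the function $\varrho$ is strictly decreasing. The bound $n^{-\varrho(\kappa^-)}$ stated by Hu et al. therefore cannot hold in that range for a nonconstant profile.

## 4 Main results – the curse of dimensionality for one coefficient

The obstruction behind Theorem 2 also appears when the profile is constant. Consider boundaries with values in $[\frac14,\frac34]$ of the form

$$f^*(x)=\tfrac12+g(x_1,\dots,x_{D-1})+\theta x_D,\qquad g\in\mathcal H(D-1,\beta,R),\quad|\theta|\le R. \tag{6}$$

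**Theorem 6.** Assume (6) and (M) with $K\equiv\kappa$. The minimax expected absolute error for $\theta$ is

$$n^{-1/\lambda_*+o(1)},\qquad\lambda_*=1+\frac2\kappa+\frac{D-1}\beta.$$

The same holds for the volume $|G^*|$. If $g$ is known, $\theta$ can be estimated with expected error $\preceq n^{-1/(1+2/\kappa)}$.

For $\kappa=1$, this is a partially linear version of the binary response model of Manski (1975), in which maximum score has the rate $n^{-1/3}$ (Kim and Pollard, 1990). An unknown $g$ lowers the optimal exponent to $\beta/(3\beta+D-1)$, for every finite $\beta$.

Other models behave differently. In partially linear regression, the slope keeps its parametric rate under suitable smoothness (Robinson, 1988). In support and frontier models, integrals of the boundary can be estimated polynomially faster than the boundary itself (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017).

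## 5 A worked example

Take $D=2$, $\beta=1$ and

$$\gamma(u,v)=1+|u-v|+\min(u,1-u).$$

Then $a_1(u)=a_2(u)=4+2\min(u,1-u)$. Consider the corner $(0,1)$, where $\gamma=2$. In the identity

$$f(0,1)=f(0,\tfrac14)-f(\tfrac34,\tfrac14)+f(\tfrac34,1),$$

all three points have $w=9/2$. Conversely, suppose $w(u,v)<9/2$. Then $u,v\notin[\frac14,\frac34]$. They lie on the same side of this interval, since otherwise $\gamma(u,v)>7/4$. No path of such points joins row $0$ to column $1$, so $\Lambda(0,1)=9/2$.

If the intermediate slices were free, short steps along the diagonal would give the value $4$. The gap between $4$ and $9/2$ is due entirely to those slices.

Now let $\gamma'(x)=\min\{\gamma(x),\,1+8\|x-(\frac34,\frac14)\|_\infty\}$. This changes the profile only within distance $1/8$ of $(\frac34,\frac14)$, far from both slices through the corner. The same three points now give $\Lambda(0,1)=4$.

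| Setting | Risk exponent as $Q$ shrinks to $(0,1)$ |
|---|---|
| Cell-by-cell classifiers, either profile | at most $1/2$ |
| Minimax, profile $\gamma$ | $2/3$ |
| Minimax, profile $\gamma'$ | $3/4$ |

The global exponent is $1/2$ for both profiles, so it does not detect these differences.

## 6 Discussion

For an additive boundary, the accuracy available at a point is set by the best chain that determines it. A chain is only as good as its worst point or slice.

Several questions remain. We do not identify the factors $n^{o(1)}$, and we assume that the components share a known smoothness. The estimator minimizes the 0-1 loss over large nets and is meant as a theoretical construction. Finally, the lower bound uses the freedom in (M) to modulate $p-q$ at fine scales, by a factor that may be arbitrarily close to one. If the ratio in (M) were assumed smooth, intermediate slices might become cheaper.

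## 7 Technical details

*Proof of Lemma 1.* Identify evaluation at $z$ with $\sum_ie_{(i,z_i)}$ in the vector space with basis indexed by $[D]\times[0,1]$. Linear forms on this space are tuples $(\phi_1,\dots,\phi_D)$ of arbitrary functions. Hence $\ell$ has a representation with points in $U$ if and only if $\ell(\phi)=0$ for every additive $\phi$ vanishing on $U$.

We also use the following observation. If $U$ is relatively open and $\phi=0$ on $U$, then $\phi_i$ is locally constant on the $i$th projection of $U$. This follows by moving one coordinate.

(1) Apply a representation of evaluation at $x$ to the function $z\mapsto\mathbb 1\{z_i=x_i\}$. Some $z^k$ must have $z^k_i=x_i$, which gives the first inequality. The others follow from the definitions.

(2) Let $\lambda>\max_{i,u}a_i(u)$. A minimizer $z$ of $a$ on $\{x_i=u\}$ satisfies $w(z)\le a(z)+1/\beta=a_i(u)<\lambda$. So $\{w<\lambda\}$ projects onto every axis. An additive function vanishing there has constant components, and is therefore zero. Thus $\Lambda(x)\le\lambda$.

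(3) Given $x,x'$, let $\iota_i$ send $x_i$ to $x'_i$ and fix all other numbers. Put $\iota=(\iota_1,\dots,\iota_D)$. If $\phi$ is additive, so is $\phi\circ\iota$. A representation $(c_k,z^k)$ at $x$ therefore yields a representation $(c_k,\iota z^k)$ at $x'$, and no point moves by more than $\|x-x'\|_\infty$. Both claims follow from uniform continuity of $w$ and compactness of $\Omega$.

(4) The target has no representation in the open set $U=\{w<\Lambda(\ell)\}$. Choose an additive $\phi$ vanishing on $U$ with $\ell(\phi)=1$, and fix a representation $(c_k,z^k)$ of $\ell$. Let $Z_i$ be the $i$th projection of $\{w\le\lambda\}$ together with the finitely many numbers $z_i^k$. The restriction of $\phi_i$ to the compact set $Z_i$ is locally constant, so it has a smooth extension to $[0,1]$. Use these extensions and rescale. ∎

*Plan of the remaining proofs.* Sections 7.1–7.3 treat the estimator and the global rate. Section 7.4 turns boundary perturbations into distributions. Section 7.5 contains the main construction, and Section 7.6 applies it.

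### 7.1 Stochastic error

The following is the standard Bernstein argument for empirical risk minimization under a margin condition.

**Lemma 7.** Assume (M) and $\frac14\le f^*\le\frac34$. Let $|S|>0$, and suppose $\bar\gamma-\omega\le\gamma\le\bar\gamma$ on $S$, where $\bar\gamma\le\max_\Omega\gamma$. Let $\|\cdot\|_S$ be the $L^{1+\bar\gamma}$ norm for the uniform probability measure on $S$. Let $\tilde f$ be the fit over $S$, from $\asymp n$ observations, of a finite class $\mathcal N$ of functions bounded by a fixed constant. With probability at least $1-2e^{-(\log n)^2}$,

$$\|\tilde f-f^*\|_S\lesssim n^\omega\min_{f\in\mathcal N}\|f-f^*\|_S+\mu^{1/(1+2\bar\gamma)},\qquad\mu=\frac{\log|\mathcal N|+(\log n)^2}{n|S|}.$$

*Proof.* We may assume $\mu\le1$. Put $\nu=1+\bar\gamma$ and $e(f)=\mathcal E_S(G_f)/|S|$. Clipping $f$ to $[0,1]$ changes $|f-f^*|$ by at most a constant factor. By (M), $e(f)$ is therefore comparable to the average of $|f-f^*|^{1+\gamma}$ over $S$. Splitting according to whether $|f-f^*|\ge1/n$ gives

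$$\|f-f^*\|_S^\nu\lesssim e(f)\lesssim n^\omega\|f-f^*\|_S^\nu+1/n. \tag{7}$$

The difference between the losses of $G_f$ and $G^*$ over $S$ has mean $|S|e(f)$. Its second moment is $\lesssim\int_S|f-f^*|\lesssim|S|e(f)^{1/\nu}$. Let $e_n$ be the empirical version of $e$. Bernstein's inequality, a union bound and Young's inequality give, with the stated probability and for all $f\in\mathcal N$,

$$|e_n(f)-e(f)|\le C_1\Big(\sqrt{\mu\, e(f)^{1/\nu}}+\mu\Big)\le\tfrac12e(f)+C_2\mu^{\nu/(2\nu-1)}.$$

Hence $e(\tilde f)\le3\min_{\mathcal N}e+4C_2\mu^{\nu/(2\nu-1)}$. Now apply (7), noting that $1/n\le\mu\le\mu^{\nu/(2\nu-1)}$. ∎

### 7.2 Localized convergence analysis

*Proof of Theorem 3.*

**Separation.** Each statistic in Step 1 is unbiased for the average of $p-q$ on its layer. By Hoeffding's inequality, all are within $n^{-1/4}$ of their means, except with probability at most $e^{-(\log n)^2}$.

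On a cell $B$, the oscillation of $f^*$ is $O(M^{-(\beta\wedge1)})=o(1/M')$. So at most three layers come within $1/(2M')$ of $f^*(B)$. At least four layers lie entirely within $4/M'$ of every value in $f^*(B)$. Condition (M) gives

$$(M')^{-\sup_B\gamma}\lesssim m_B\lesssim(M')^{-\inf_B\gamma}.$$

Thus $\hat\gamma,\hat a,\hat a_i,\hat w$ are uniformly within a deterministic $o(1)$ of $\gamma,a,a_i,w$.

There are at most $n^{1+o(1)}$ fits in Steps 2–4. Apply Lemma 7 to each, conditionally on the earlier steps, with $\bar\gamma=\sup_B\gamma$ and $\omega=o(1)$. All conclusions hold together with the probability stated in the theorem. We work on this event.

**Pilots.** The net has log-cardinality $O(\epsilon_B^{-1/\beta})$, and $n\epsilon_B^{1/\beta}=\epsilon_B^{-\hat a(B)}$. With $e_j=\tilde g_{j,B}-g_j$, Lemma 7 gives $\|\sum_je_j\|_B\preceq\epsilon_B$.

**Shapes.** Fix $i$, $I$ and the selected cell $B$. Let $\bar e_j$ be the average of $e_j$ on $I_j$. Put

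$$b=\sum_{j\ne i}\bar e_j,\qquad e^\circ=\sum_{j\ne i}(e_j-\bar e_j).$$

The function $e^\circ$ is $\sum_je_j$ minus its conditional average given $x_i$. Hence $\|e^\circ\|_B\preceq\epsilon_B$. Since $e^\circ$ does not depend on $x_i$, it has the same norm on each strip $S=\{x\in B:x_i\in I'\}$.

A candidate in Step 3 differs from $f^*$ by $P-(g_i-b)+e^\circ$. The rounded Taylor polynomial $P^*$ of $g_i-b$ is admissible and has uniform error $O(\epsilon_B)$ on $I'$. Also $|S|\gtrsim M^{-D}\epsilon_B^{1/\beta}$. Lemma 7 therefore gives $\|\hat g_i-P^*\|_S\preceq\epsilon_B$.

For polynomials of bounded degree on an interval, the supremum norm is at most a constant times the normalized $L^1$ norm. The number $b$ is the same for all pieces $I'$ of $I$. Hence

$$\sup_I|\hat g_i+b-g_i|\preceq\epsilon_B=n^{-1/\hat a_i(I)}. \tag{8}$$

**Levels and reconciliation.** Let $v_i^*(I)$ be the value of $g_i-\hat g_i$ at the midpoint of $I$, and put $c_B^*=\sum_iv_i^*(I_i)$. By (8),

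$$\sup_B\Big|\tfrac12+\sum_i\hat g_i+c_B^*-f^*\Big|\preceq n^{-1/\hat w(B)}.$$

In Step 4 the stochastic term of Lemma 7 is $\preceq n^{-1/\hat a(B)}$. It follows that $|\hat c_B-c_B^*|\preceq n^{-1/\hat w(B)}$. So (5) is $\preceq1$ at $v^*$, and therefore also at its minimizer. The triangle inequality gives

$$|\hat f(z)-f^*(z)|\preceq n^{-1/w(z)}\quad\text{uniformly in }z\in\Omega. \tag{9}$$

**Chains.** The function $\hat f-f^*$ is additive. Inserting (9) into representations that approach the infimum in (3) gives $|\ell(\hat f-f^*)|\preceq n^{-1/\Lambda(\ell)}$. By Lemma 1(3), this bound is uniform over evaluations. Finally, (M) gives

$$\mathcal E_Q(G_{\hat f})\lesssim\int_Q|\hat f-f^*|^{1+\gamma}\preceq n^{-r(Q)}.$$

Both losses are bounded, so the exceptional event contributes less than any power of $1/n$ to their expectations. ∎

### 7.3 Global convergence analysis

*Proof of Corollary 5.* Put $\gamma_\star=1/\kappa_\star$ and $\tilde\gamma(x)=\min\{\gamma(x),\gamma_\star\}$. Parts (1) and (2) of Lemma 1 give

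$$\frac{1+\gamma(x)}{\Lambda(x)}\ge\frac{1+\tilde\gamma(x)}{1+2\tilde\gamma(x)+1/\beta}=\varrho\big(1/\tilde\gamma(x)\big).$$

Thus $r(\Omega)\ge\min_{[\kappa_\star,\kappa^+]}\varrho$. If $x$ maximizes $K$ on one of its slices, Lemma 1(1) gives $\Lambda(x)=a(x)+1/\beta$, so $r(\Omega)\le\varrho(K(x))$. Both $\kappa_\star$ and $\kappa^+$ occur at such points. The function $\varrho$ is nondecreasing for $\beta\ge1$ and decreasing for $\beta<1$, which proves the claim. ∎

### 7.4 Lower bound – perturbed distributions

Let $\epsilon=\epsilon_n\to0$. Fix $F_0\ge1$, and let $s_0$ be a large constant. We say that a measurable function $\Psi$ on $\Omega\times[-s_0,s_0]$ *tracks* $F:\Omega\to[-F_0,F_0]$ if

$$|\Psi(x,s)-\sigma_x(F(x)-s)|\le(1-1/C)\,|F(x)-s|^{\gamma(x)}. \tag{10}$$

The *plain* choice is $\Psi(x,s)=\sigma_x(F(x)-s)$. Given $\Psi$, define

$$\bar\eta(x,t)=\begin{cases}\frac12\epsilon^{\gamma(x)}\Psi\big(x,(t-\frac12)/\epsilon\big),&|t-\frac12|\le s_0\epsilon,\\[2pt] \frac12\sigma_x(\frac12-t),&\text{otherwise},\end{cases}$$

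$$\eta(x,t)=\bar\eta(x,t)-4\cdot\mathbb 1\{t<\tfrac14\}\int_0^1\bar\eta(x,t')\,dt'.$$

Let $P_\eta$ be the distribution with $p=1+\eta$ and $q=1-\eta$. Its features are uniform. The function $\eta(x,\cdot)$ depends only on $\Psi(x,\cdot)$, and the dependence is affine.

**Lemma 8.** If $s_0$ is large enough and $\Psi$ tracks $F$, then $|\eta|\le\frac12$, and $P_\eta$ satisfies (M) with $f^*=\frac12+\epsilon F$. If two tracking functions agree for $x\notin E$, the corresponding $\eta,\eta'$ satisfy

$$\|\eta-\eta'\|_2^2\lesssim\int_E\epsilon^{a(x)}dx. \tag{11}$$

*Proof.* By construction $\int\eta=0$. The function $\Psi$ is bounded. The part of $\bar\eta$ outside the band $|t-\frac12|\le s_0\epsilon$ is odd about $t=\frac12$, so the correction term is $O(\epsilon)$. This gives $|\eta|\le\frac12$.

Inside the band, (10) places the ratio in (M) in $[1/C,\,2-1/C]\subset[1/C,C]$. Outside the band, that ratio is $1+O(F_0/s_0)+O(\epsilon)$.

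For (11), the band has height $2s_0\epsilon$, and $|\bar\eta-\bar\eta'|\lesssim\epsilon^{\gamma(x)}$ on it. The correction terms obey the same $L^2$ bound by Cauchy–Schwarz. ∎

We use the moment matching method (Lepski, Nemirovski and Spokoiny, 1999) in the following form.

**Lemma 9.** Let $\eta_T$ be affine in a finite-dimensional parameter $T$. Let $\pi_0,\pi_1$ be finitely supported laws of $T$ with the same moments up to degree $m\ge0$. On the union of their supports, suppose $|\eta_T|\le\frac12$ and $n\|\eta_T-\eta_{T'}\|_2^2\le\mu\le1$. Then

$$\mathrm{TV}\Big(\int P_{\eta_T}^n\,d\pi_0,\int P_{\eta_T}^n\,d\pi_1\Big)\le C_m\,\mu^{(m+1)/2}.$$

*Proof.* Fix one of these functions, $\eta^\circ$. Let $Z_T$ be the likelihood ratio of $P^n_{\eta_T}$ to $P^n_{\eta^\circ}$. One observation has density $(1+y\eta)/2$, so

$$\mathbb E^\circ Z_TZ_{T'}=(1+\Gamma(T,T'))^n,\qquad\Gamma(T,T')=\int\frac{(\eta_T-\eta^\circ)(\eta_{T'}-\eta^\circ)}{1-(\eta^\circ)^2}.$$

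Here $|\Gamma|\le4\mu/(3n)$, and $\Gamma^j$ is a polynomial of degree at most $j$ in $T$. With $\pi=\pi_1-\pi_0$,

$$\mathbb E^\circ\Big(\int Z_T\,d\pi\Big)^2=\sum_{j>m}\binom nj\iint\Gamma^j\,d\pi\,d\pi\le4\sum_{j>m}\frac{(4\mu/3)^j}{j!}.$$

Cauchy–Schwarz finishes the proof. ∎

The case $m=0$ compares two individual distributions.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\chi(u-k)=1$. In particular $\chi(0)=1$. Let $h=C_0\epsilon^{1/\beta}$. We take $C_0$ so large that $\epsilon\sum_k\xi_k\chi(u/h-k)$ has Hölder norm at most $R/2$ whenever all $\xi_k\in[0,1]$. The same can be arranged for tensor products of these bumps.

**Lemma 10.** Let $B=\prod_jI_j$ be a cube of side at least $n^{-o(1)}$, and let $B\subset B'\subset\Omega$. Fix $i$ and $0<\lambda<\lambda_1$. Suppose $a(x)+1/\beta\ge\lambda_1$ whenever $x\in B'$ and $x_i\in I_i$. If the restriction of $\hat G$ to $B$ uses only the observations over $B'$, then

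$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E_B(\hat G)\gtrsim|B|\,n^{-(1+\sup_B\gamma)/\lambda}.$$

*Proof.* We use Assouad's argument with $\epsilon=n^{-1/\lambda}$. Take $\asymp|I_i|/h$ translates $\chi_k$ of $\chi(\cdot/h)$ with disjoint supports in $I_i$. Use the plain distributions for $F=\sum_k\xi_k\chi_k(x_i)$, with $\xi$ uniform on a binary cube.

Flipping one bit changes the law of the observations over $B'$ by $o(1)$ in total variation. Indeed, that law does not depend on $\eta$ off $B'$, so (11) and Lemma 9 apply with

$$\mu\lesssim nh\epsilon^{\lambda_1-1/\beta}\lesssim n^{1-\lambda_1/\lambda}.$$

Consider the points with $x\in B$, $\chi_k(x_i)\ge\frac12$ and $t-\frac12\in[\epsilon/8,\epsilon/4]$. Such a point belongs to $G^*$ exactly when $\xi_k=1$, so $\hat G$ errs there with average probability at least $\frac12-o(1)$. At these points $|p-q|\gtrsim\epsilon^{\sup_B\gamma}$. Their total volume over all $k$ is $\gtrsim|B|\epsilon$. ∎

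### 7.5 Lower bound – hiding a shift

The next proposition shows that a family of individually undetectable bumps can hide a common shift on the whole region that they cover. The bumps may overlap and cross.

**Proposition 11.** Fix $J\in\mathbb N$ and $\zeta>0$. There is a constant $\tau>0$ with the following property. For each $n$, let $\phi:\Omega\to[-1,1]$ and $\chi_1,\dots,\chi_N:\Omega\to[0,1]$ be measurable, with $N\le n^{1/\zeta}$. Put

$$E_k=\{\chi_k>0\}\quad(k\ge1),\qquad E_0=\Big\{\phi\ne0,\ \sum_k\chi_k<1\Big\}.$$

Suppose $E_1,\dots,E_N$ can be given $J$ colors so that sets of the same color are disjoint. Suppose also that $\epsilon\to0$ and

$$n\int_{E_k}\epsilon^{a(x)}dx\le n^{-\zeta},\qquad 0\le k\le N. \tag{12}$$

Then there are finitely supported priors $\Pi_0,\Pi_1$ on distributions satisfying (M), whose $n$-sample mixtures are at total variation distance $o(1)$. Under $\Pi_b$, the boundary is

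$$f^*=\tfrac12+\epsilon\sum_k\xi_k\chi_k+b\tau\epsilon\phi. \tag{13}$$

The $\xi_k\in[0,1]$ are independent, and their laws do not depend on $\phi$.

We attach a random table to each bump. The table stores a height index $z$ and a bit $b$, which says whether the shift is applied. Rows consulted near the boundary must be exact, in order to satisfy (M). The other rows may be perturbed, and we use them to conceal the bit from all low moments. The link between such concealment and polynomial degree is familiar from secret sharing (Bogdanov, Ishai, Viola and Williamson, 2016).

Fix integers $m,k_0\ge1$, put $L=mk_0+1$, and let $0<\delta<1$. A *table* $T$ has one row $(U^A,V^A)\in\mathbb R^L\times\mathbb R^L$ for each $A\subset[L]$ with $|A|\le k_0$. Write $e_z$ for the $z$th unit vector. The table *encodes* $(z,b)\in[L]\times\{0,1\}$ if

$$(U^A,V^A)=(e_z,be_z)\ \text{ whenever }z\in A,\qquad\|U^A-e_z\|_1\le\delta\ \text{ for all }A.$$

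**Lemma 12.** There are finitely supported laws $\pi_0,\pi_1$ on tables, with equal moments up to degree $m$, such that every table in the support of $\pi_b$ encodes $(z,b)$ for some $z$.

*Proof.* Let $\mathcal T$ be the set of tables that encode $(z,0)$ for some $z$. We first show that no nonzero polynomial $P$ of degree at most $m$ vanishes on $\mathcal T$.

Suppose one does, and fix $z$. Consider the affine space of tables whose rows $A\ni z$ equal $(e_z,0)$. The polynomial vanishes on a nonempty relatively open subset of this space, hence on all of it. So its top-degree homogeneous part vanishes whenever the rows $A\ni z$ are zero. Every top-degree monomial must therefore contain a variable from a row $A\ni z$. This holds for all $z\in[L]$. But the rows appearing in one monomial cover at most $mk_0<L$ indices, a contradiction.

Let $\mathbf m(T)$ be the vector of all monomials of degree at most $m$, including the constant. By the preceding paragraph, there are tables $T_1,\dots,T_{N_0}\in\mathcal T$ whose vectors $\mathbf m(T_j)$ form a basis. Say that $T_j$ encodes $(z_j,0)$. Let $T_j(v)$ be obtained by adding $ve_{z_j}$ to every $V^A$. Expand

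$$\frac1{N_0}\sum_j\mathbf m(T_j(v))=\sum_j\omega_j(v)\,\mathbf m(T_j).$$

The weights $\omega_j(v)$ are continuous and equal $1/N_0$ at $v=0$. The constant monomial shows that they sum to one. Fix $v>0$ for which all are positive. The two sides are then the moment vectors of two probability laws. Divide all $V$-entries by $v$ under both laws. This preserves equality of moments, and produces $\pi_1$ from the left side and $\pi_0$ from the right. ∎

The next lemma chooses heights for which few indices can bring the boundary near a given point, whatever the amplitudes of the overlapping bumps.

**Lemma 13.** For all $J,L$, there are numbers $H_{j,l}\in[0,1]$ and $c>0$ such that, for every $\alpha\in[0,\infty)^J$, $s\in\mathbb R$ and $j\in[J]$, the set

$$\Big\{z_j:\ \mathbf z\in[L]^J,\ \Big|\sum_i\alpha_iH_{i,z_i}-s\Big|<c\alpha_j\Big\}$$

has at most $J$ elements.

*Proof.* Draw the heights independently and uniformly. Given $\mathbf z^0,\dots,\mathbf z^J$ with distinct $j$th entries, form the vectors $v_i=(H_{i,z_i^r})_{r=0}^J\in\mathbb R^{J+1}$. The vector $v_j$ has a density and is independent of the others. Almost surely it lies outside the span of the all-ones vector and the $v_i$, $i\ne j$, since that span has dimension at most $J$.

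There are finitely many such configurations. Fix heights for which this holds in all of them, and let $c$ be the smallest resulting $\ell_\infty$ distance. If the set in the lemma had $J+1$ elements, dividing the corresponding inequalities by $\alpha_j$ would give a distance less than $c$. ∎

*Proof of Proposition 11.*

**Constants.** Choose $m$ with $\zeta(m+1)/2>1/\zeta$. Put $k_0=J2^J$ and $L=mk_0+1$, and take $H,c$ from Lemma 13. Let $\rho=1+2J/c$. Choose $\delta\in(0,1)$ so that

$$\big((1+\delta)^J-1\big)\rho^{\max\gamma}\le\tfrac12(1-1/C). \tag{14}$$

Take $\pi_0,\pi_1$ from Lemma 12, and let $V_0$ bound all $\|V^A\|_1$ on their supports. The functions $\sigma_x$ have a common modulus of continuity $\omega$ on $[-\rho,\rho]$, because $\gamma$ ranges over a compact subset of $(0,\infty)$. Choose $\tau\in(0,1]$ so that

$$(2V_0+4)^J\,\omega(\tau/c)\le\tfrac12(1-1/C). \tag{15}$$

Use $F_0=J+1$ in Section 7.4. None of these constants depends on $n$.

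**Construction.** Take a bit $b_0$ and tables $T_1,\dots,T_N$ from the union of the two supports, with $T_k$ encoding $(z_k,b_k)$. Let $\psi=\phi/\sum_k\chi_k$ where $\sum_k\chi_k\ge1$, and let $\psi=0$ elsewhere. We construct a function $\Psi$ that is affine in each table separately and tracks

$$F=\sum_k\chi_k\,\big(H_{\operatorname{color}(k),z_k}+\tau b_k\psi\big)+\tau b_0\phi\mathbb 1_{E_0}. \tag{16}$$

Note that $|F|\le F_0$. If all bits equal $b$, then $\frac12+\epsilon F$ has the form (13).

Fix $(x,s)$. At most one bump of each color is positive at $x$. Index these active bumps and their tables by their colors $j$, and write $\alpha_j>0$ for their values at $x$. For arbitrary states $(\mathbf z',\mathbf b')$ of the active bumps, let $F_x(\mathbf z',\mathbf b')$ be the corresponding value of (16), with $b_0$ held fixed. Define

$$\Phi(\mathbf z',\mathbf b')=\sigma_x\big(F_x(\mathbf z',\mathbf b')-s\big),$$

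$$A_j=\big\{z'_j:\ (\mathbf z',\mathbf b')\text{ satisfies }|F_x(\mathbf z',\mathbf b')-s|<c\alpha_j\big\}.$$

Neither $\Phi$ nor $A_j$ depends on the tables. Applying Lemma 13 for each $\mathbf b'$ gives $|A_j|\le k_0$.

Let $(U,V)$ be row $A_j$ of the active table of color $j$. For a function $\varphi$ of $(z'_j,b'_j)$, put

$$\Theta_j\varphi=\sum_lU_l\,\varphi(l,0)+\sum_lV_l\big(\varphi(l,1)-\varphi(l,0)\big).$$

Define $\Psi(x,s)=(\prod_j\Theta_j)\Phi$, with each $\Theta_j$ acting on its own pair of variables. This is affine in each $T_k$, and depends on $T_k$ only for $x\in E_k$. It depends on $b_0$ only for $x\in E_0$.

**Verification of (10).** Write $(z_j,b_j)$ for the encoded states of the active bumps. Put $u=F(x)-s$ and $\mathcal J=\{j:z_j\notin A_j\}$. For $j\notin\mathcal J$ the row is exact, so $\Theta_j$ is evaluation at $(z_j,b_j)$. If $\mathcal J$ is empty, then $\Psi(x,s)=\sigma_x(u)$ and there is nothing to prove.

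Otherwise, fix the variables outside $\mathcal J$ at their encoded values. For $j\in\mathcal J$, the definition of $A_j$ gives $\alpha_j\le|u|/c$. Changing all the remaining variables moves $F_x$ by at most $2J|u|/c$. Flipping one remaining bit moves it by at most $\tau|u|/c$. By homogeneity of $\sigma_x$, on these states

$$|\Phi|\le\rho^{\max\gamma}|u|^{\gamma(x)},\qquad\text{and one bit flip changes }\Phi\text{ by at most }\omega(\tau/c)|u|^{\gamma(x)}. \tag{17}$$

For $j\in\mathcal J$, write $\Theta_j=\Theta_j^0+\Theta_j^1+\Theta_j^2$. Here $\Theta_j^0$ is evaluation at $(z_j,b_j)$, and

$$\Theta_j^1\varphi=\sum_l(U-e_{z_j})_l\,\varphi(l,0),\qquad\Theta_j^2\varphi=\sum_l(V-b_je_{z_j})_l\big(\varphi(l,1)-\varphi(l,0)\big).$$

With respect to the supremum norm, these three operators have norms at most $1$, $\delta$ and $2V_0+2$. Expand the product over $\mathcal J$. The term containing only $\Theta^0$ is $\sigma_x(u)$.

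The other terms without $\Theta^2$ contribute at most the left side of (14) times $|u|^{\gamma(x)}$. In each term containing a $\Theta^2$, apply that operator first and use the second bound in (17). Together these terms contribute at most the left side of (15) times $|u|^{\gamma(x)}$. This proves (10), so Lemma 8 gives (M).

**Comparison of the mixtures.** Under $\Pi_b$, set $b_0=b$ and draw all tables independently from $\pi_b$. Pass from $\Pi_0$ to $\Pi_1$ by changing the law of one table at a time, and then changing $b_0$. The verification above covers all the intermediate configurations.

When changing the law of $T_k$, condition on the other tables. Then $\eta$ is affine in $T_k$, and (11) and (12) allow us to apply Lemma 9 with $\mu\lesssim n^{-\zeta}$. This step costs $O(n^{-\zeta(m+1)/2})$ in total variation, uniformly in the conditioning. Changing $b_0$ costs $O(n^{-\zeta/2})$, by the case $m=0$. The total is

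$$O\big(n^{1/\zeta-\zeta(m+1)/2}+n^{-\zeta/2}\big)=o(1).\qquad∎$$

### 7.6 Lower bound – proofs of the main statements

*Proof of Theorem 2.* Fix $0<\lambda<\lambda_1<\lambda_2<\Lambda(\ell)$, and put $\epsilon=n^{-1/\lambda}$. Lemma 1(4) gives a smooth additive $\phi$ with $|\phi|\le1$ and $\ell(\phi)>0$ that vanishes on $\{w\le\lambda_2\}$.

**The priors.** For each $i$, take all bumps $\chi(x_i/h-k)$ that are positive somewhere on $\{a_i\ge\lambda_2\}$. Color them by $i$ and the parity of $k$, so that $J=2D$. There are $O(1/h)$ bumps. By uniform continuity, $a_i>\lambda_1$ on the support of each bump in direction $i$. For its set $E$ of positivity,

$$n\int_E\epsilon^{a(x)}dx\le2nh\,\epsilon^{\lambda_1-1/\beta}\lesssim n^{1-\lambda_1/\lambda}.$$

If $x\in E_0$, the bumps sum to less than one at $x$, so $a_i(x_i)<\lambda_2$ for every $i$. Also $\phi(x)\ne0$, so $w(x)>\lambda_2$. It follows that $a(x)>\lambda_2$, and $n\int_{E_0}\epsilon^{a(x)}dx\le n^{1-\lambda_2/\lambda}$.

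Proposition 11 therefore applies with a small fixed $\zeta$. The boundaries (13) belong to $\mathcal F_{\rm add}$, by the choice of $h$ and the smoothness of $\phi$.

**Targets.** Write $\ell(\sum_i\phi_i)=\sum_{i,u}c_{i,u}\phi_i(u)$, a finite sum. Suppose first that $c_{i,u}\ne0$ for some $(i,u)$ with $a_i(u)>\lambda$. Compare the plain distributions for $F=0$ and $F=\chi((x_i-u)/h)$. Their $n$-sample laws are at distance $o(1)$, by (11) and Lemma 9. Their targets differ by $|c_{i,u}|\epsilon$.

Otherwise, $\ell$ vanishes on every bump used in the priors. Under $\Pi_b$, the target is then the constant $\ell(\frac12)+b\tau\epsilon\ell(\phi)$.

In both cases Le Cam's testing bound gives an expected error $\gtrsim\epsilon$. Let $\lambda\uparrow\Lambda(\ell)$.

**Local excess risk.** Take $\ell$ to be evaluation at an interior point $x^\circ$ of $Q$. Let $B\subset Q$ be a sufficiently small fixed cube around $x^\circ$. We claim that, for every classifier,

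$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E_B(\hat G)\gtrsim n^{-(1+\sup_B\gamma)/\lambda}. \tag{18}$$

If $a_i(x_i^\circ)>\lambda$ for some $i$, this follows from Lemma 10 with $B'=\Omega$.

Otherwise, we may assume that on $B$ we have $a_i(x_i)<\lambda_1$ for all $i$ and $\phi\ge\phi(x^\circ)/2>0$. All bumps then vanish on $B$, so $f^*=\frac12+b\tau\epsilon\phi$ there under $\Pi_b$. The set

$$\big\{(x,t):\ x\in B,\ \tfrac13\tau\epsilon\phi(x)\le t-\tfrac12\le\tfrac23\tau\epsilon\phi(x)\big\}$$

has volume $\gtrsim\epsilon$, and $|p-q|\gtrsim\epsilon^{\sup_B\gamma}$ on it. It lies inside $G^*$ under $\Pi_1$ and outside $G^*$ under $\Pi_0$. Each of its points is misclassified with average probability at least $\frac12-o(1)$. This proves (18).

Now shrink $B$, let $\lambda\uparrow\Lambda(x^\circ)$, and let $x^\circ$ approach a minimizer in (4). The last step uses Lemma 1(3). ∎

*Proof of Proposition 4.* Let $x^\circ$ minimize $\varrho(K)$ on $Q$, and take cells $B\subset Q$ converging to $x^\circ$. Apply Lemma 10 with $B'=B$ and any $\lambda<\lambda_1<a(x^\circ)+1/\beta$. The claim follows because $\varrho(K)=(1+\gamma)/(a+1/\beta)$. ∎

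*Proof of Theorem 6.* For the upper bounds, fit an $n^{-1/\lambda_*}$-net of the class (6) over $\Omega$, with the net chosen inside the class. Lemma 7 gives $\mathbb E\|\tilde f-f^*\|_1\preceq n^{-1/\lambda_*}$. This bounds the error in $|G^*|=\int f^*$. It also bounds the error in $\theta$, since $\int_0^1|c+vu|\,du\ge|v|/4$ for all $c,v$. If $g$ is known, apply the same lemma to a grid of slopes with spacing $1/n$.

For the lower bounds, let $0<\lambda<\lambda_*$ and $\epsilon=n^{-1/\lambda}$. Use all tensor bumps $\prod_{i<D}\chi(x_i/h-k_i)$ that meet $\Omega$, colored by the parities of the $k_i$. They sum to one, so $E_0$ is empty. Condition (12) holds because

$$nh^{D-1}\epsilon^{1+2/\kappa}\lesssim n^{1-\lambda_*/\lambda}.$$

Apply Proposition 11 with $\phi(x)=x_D$. Under $\Pi_b$ the slope is exactly $b\tau\epsilon$, so its minimax error is $\gtrsim\epsilon$.

For the volume, take $\phi\equiv1$ or $\phi\equiv-1$. The laws of the $\xi_k$ do not depend on this choice. For one of the two signs, the prior means of $\int f^*$ therefore differ by at least $\tau\epsilon$. By independence, both prior standard deviations are $O(\epsilon h^{(D-1)/2})=o(\epsilon)$. Chebyshev's inequality and the testing bound again give an error $\gtrsim\epsilon$. Let $\lambda\uparrow\lambda_*$. ∎

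## References

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO 2016*.

Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics* 1.

Hall, P., Nussbaum, M. and Stern, S. E. (1997). On the estimation of a support curve of indeterminate sharpness. *Journal of Multivariate Analysis* 62.

Hu, T., Liu, R., Shang, Z. and Cheng, G. (2022). Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

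Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics* 27.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3.

Meyer, J. T. (2022). Optimal convergence rates of deep neural networks in a classification setting. arXiv:2207.12180.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.

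Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Annals of Statistics* 33.
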